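# The Value of Large Hide-and-Seek Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A treasure is hidden at one of $N$ points, and a seeker travels among the points until she finds it. Bopardikar et al. (2013) use this $N\times N!$ game to illustrate sampled security policies, which protect the hider against a seeker who examines few routes. We ask what the game is worth when the seeker is unrestricted. For any distances satisfying the triangle inequality, the value lies between half the Held–Karp bound and half the length of the shortest tour. For $N$ uniform random points in the unit square, we prove that the value is asymptotic to $\gamma\sqrt N$, and that $2\gamma$ lies *strictly* between the Held–Karp and traveling salesman constants. In particular, following a shortest tour in a random direction is not asymptotically optimal: another policy has an expected search time that is below half the tour length, by a constant factor, at every hiding place.

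*Keywords:* Zero-sum games, Search games, Traveling salesman problem, Geometric probability

## 1. Introduction

The sampled security policy (SSP) algorithm of Bopardikar et al. (2013) replaces a large matrix game by a small random subgame. Its test case is a hide-and-seek game on random points of a square. The resulting security levels hold, with high confidence, against a seeker who also samples her routes. They leave open the following question: *What is the true value of this game when there are many points?*

There is a natural guess. If the seeker follows a shortest closed tour and tosses a coin for its direction, every point is reached after half the tour on average. The hider is then indifferent among all her options. We show that this policy is exactly optimal whenever the standard linear relaxation of the traveling salesman problem (TSP) is tight. Our main result is that, for large random instances, it is not even asymptotically optimal.

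### Related Work

Search games are usually posed on networks, with hiding allowed anywhere along the arcs. Gal (1979) solved them on trees. Gal (2000) characterized the networks on which a shortest covering tour, run in a random direction, is optimal, and Lidbetter (2017) showed that this policy is always within a factor $4/3$ of optimal. Those results concern the traversal of arcs and do not cover general finite point sets.

Hellerstein et al. (2019) turn approximate best responses into approximately optimal policies. In our game a best response is a weighted minimum latency problem. This approach therefore leads to a factor of about $3.59$ in general metrics [cf. Chaudhuri et al. (2003)] and to an approximation scheme in the plane [cf. Sitters (2014)]. Blanchard et al. (2022) estimate the minimum latency of random points up to constant factors, which corresponds to a hider who must play uniformly.

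Beardwood et al. (1959) and Goemans and Bertsimas (1991) proved limit laws for the shortest tour and for the Held–Karp bound. Frieze and Pegden (2017) separated the two constants by making local improvements inside rare, isolated patterns of points. We borrow their use of such patterns. Local changes do not suffice for our upper bound, however, because the hider can move to any point that the seeker postpones. Our hiding policies build on the cost allocations of Bird (1976) and Faigle et al. (1998).

### Contributions

First, we bound the value for arbitrary point sets. This gives both players efficiently computable policies within a factor $3/2$ of optimal. It also places the seeker's worst-case loss from using pure policies between the factors $12/5$ and $1+\sqrt2$.

Second, we prove a limit law for random points and separate its constant from both classical constants. This strengthens the planar case of the separation of Frieze and Pegden (2017). The main step is to split a shortest tour cheaply into two closed walks that run next to each other for a long distance, and to show that rare patterns cannot avoid the places where they do so.

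### Organization

Section 2 defines the game, and Section 3 treats arbitrary point sets. Section 4 states the main theorem. Its upper bound is proved in Section 5 and its other claims in the Appendix. Section 6 compares the true value with the sampled security value.

## 2. Problem Formulation

The hider $\mathsf P_1$ selects a point of $X=\{p_1,\dots,p_N\}$. The seeker $\mathsf P_2$ selects a route $r$ that starts at $p_0$ and visits all of $X$. Let $T_r(p)$ be the distance traveled before reaching $p$, which we also call time. The value is

$$V(X)=\min_z\max_{p\in X}\mathbb E_{r\sim z}T_r(p)=\max_y\min_r\mathbb E_{p\sim y}T_r(p),$$

where $y$ and $z$ range over mixed policies. This is the negative of the value in the sign convention of Bopardikar et al. (2013).

By the triangle inequality, we may let $\mathsf P_2$ use arbitrary walks, with pauses. In particular, $V$ is monotone in $X$. If a closed walk of length $\ell$ is run in a random direction, each of its points is reached in expected time at most $\ell/2$.

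For a finite set $S$, let $L(S)$ be the length of a shortest closed tour. The *Held–Karp bound* $H(S)$ is the minimum of $\sum_{\{p,q\}}x_{pq}|p-q|$ over all $x\ge0$ that give every nontrivial cut of $S$ a weight of at least $2$. The usual degree constraints do not change this minimum for metric distances [cf. Goemans and Bertsimas (1993)].

**Assumption 2.1 (Uniform points)** *The points $p_1,p_2,\dots$ are independent and uniform in $[0,1]^2$, and $p_0\in[0,1]^2$ is fixed. We write $X_N=\{p_1,\dots,p_N\}$.* □

Let $\mathcal P_s$ be a Poisson process of unit intensity on $[0,s]^2$. We use three known facts, in which $C_0$ and $C_1$ are absolute constants.

- **(F1)** If $S$ lies in a square of side $s$, then $L(S)\le C_0s\sqrt{|S|}$ [Beardwood et al. (1959)].
- **(F2)** Almost surely, $L(X_N)/\sqrt N\to\beta_{\rm TSP}$ and $H(X_N)/\sqrt N\to\beta_{\rm HK}$ [Beardwood et al. (1959); Goemans and Bertsimas (1991)].
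- **(F3)** $\mathbb EL(\mathcal P_s)\le\beta_{\rm TSP}s^2+C_1s$ for $s\ge1$ [Alexander (1994)].

## 3. Bounds for Arbitrary Point Sets

The inequalities in this section hold in any metric space.

### 3.1. Mixed Policies

**Theorem 3.1 (Mixed value)** *For every finite $X$,*

$$\tfrac12H(X\cup\{p_0\})\le V(X)\le\tfrac12L(X\cup\{p_0\}).\qquad\square$$

In words, twice the value is a lower bound for the TSP that is at least as strong as the Held–Karp bound. A Christofides tour has length at most $3H/2$ [Wolsey (1980)]. Hence that tour, run in a random direction, and the hiding policy constructed below are both within a factor $3/2$ of optimal.

*Proof of Theorem 3.1:* The upper bound follows by running a shortest tour in a random direction.

For the lower bound, linear programming duality gives numbers $y_U\ge0$, indexed by nonempty $U\subseteq X$, such that

$$2\sum_Uy_U=H(X\cup\{p_0\}),\qquad\sum_{U\text{ separates }p,q}y_U\le|p-q|\quad\forall p,q.\tag{1}$$

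By standard uncrossing, we may assume that the sets with $y_U>0$ are pairwise nested or disjoint. They define a tree rooted at $p_0$, with an edge of length $y_U$ above the node $U$. Place each point at the smallest set containing it, or at the root if there is none. Every leaf holds a point, and by (1) tree distances do not exceed true distances. Each route thus induces a walk on the tree that reaches every point no later.

On a rooted tree of total length $\mu$, some distribution on the leaves forces an expected search time of at least $\mu$ [Gal (1979)]. Here $\mu=\sum_Uy_U$. ■

### 3.2. Pure Policies

The seeker's pure security value $V_{\rm pure}(X)$ is the length of a shortest route.

**Theorem 3.2 (Pure value)** *For every finite $X$, $V_{\rm pure}(X)\le(1+\sqrt2)V(X)$.* □

Remark 4.5 shows that the constant cannot be lowered below $12/5$, even in the plane.

*Proof of Theorem 3.2:* Let $W$ be the length of a minimum spanning tree of $X\cup\{p_0\}$, and let $P=V_{\rm pure}(X)\in[W,2W]$. Give each $p\in X$ a weight $w(p)$ equal to the length of its tree edge toward $p_0$.

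Fix a route, and let $u(t)$ be the weight still unvisited at time $t$. The part already traveled and the tree edges of the unvisited points together connect all points, so $t+u(t)\ge W$. Traversing those edges twice, as detours, gives $t+2u(t)\ge P$. The hiding policy $w/W$ therefore secures

$$\frac1W\int_0^\infty\max\Big\{W-t,\frac{P-t}2,0\Big\}dt=W-P+\frac{P^2}{2W}\ge(\sqrt2-1)P.\qquad■$$

## 4. Random Point Sets

**Theorem 4.1 (Limit value)** *Under Assumption 2.1, there is a constant $\gamma$ such that $V(X_N)/\sqrt N\to\gamma$ almost surely, and $\mathbb EV(\mathcal P_s)/s^2\to\gamma$. Moreover,*

$$\beta_{\rm HK}<2\gamma<\beta_{\rm TSP}.\qquad\square$$

In words, each of the two policies in the proof of Theorem 3.1 can be improved by a constant factor. The gaps that our proof provides are extremely small. The numerical, nonrigorous estimates $\beta_{\rm HK}\approx0.708$ and $\beta_{\rm TSP}\approx0.712$ of Johnson et al. (1996) would place $\gamma$ between about $0.354$ and $0.356$.

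**Remark 4.2 (Cost sharing)** Suppose that the points pay nonnegative charges, and that no subset $S$ pays more than $L(S\cup\{p_0\})$. By Lemma A.1, the total payment is at most $2V(X_N)+O(1)$. Hence every such scheme leaves a fixed positive fraction of the tour unpaid. □

The proof uses two geometric lemmas. A *$\delta$-cluster* of a finite set is a subset of diameter at most $\delta$ whose distance to the remaining points exceeds $2\delta$. Distinct $\delta$-clusters are disjoint. To *collapse* a cluster in a tour is to move all its points to one location within $\delta$ of each of them, keeping the cyclic order.

**Lemma 4.3 (Clusters)** *In an oriented shortest planar tour, at most five edges longer than $2\delta$ start in any set of diameter at most $\delta$. Collapsing disjoint $\delta$-clusters $G_1,G_2,\dots$ shortens the tour by at least $\sum_i(L(G_i)-15\delta)$.* □

*Proof:* Among six such edges, two, say $uu'$ and $vv'$, have directions within $60^\circ$ of each other. Then $|u'-v'|\le\delta+\max\{|u-u'|,|v-v'|\}$, so replacing them by $uv$ and $u'v'$ gives a shorter tour.

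The tour therefore visits $G_i$ in at most five runs of consecutive points. The edges inside these runs have total length at least $L(G_i)-5\delta$, and they disappear in the collapse. At most ten other edge ends move, each by at most $\delta$. ■

**Lemma 4.4 (Honeycomb)** *For every $\theta>0$ there is a finite planar set $G$, with subsets $G^1,G^2,G^3$ that cover each point of $G$ at least twice, such that*

$$\operatorname{diam}G<\theta L(G),\qquad H(G)<(\tfrac34+\theta)L(G),\qquad L(G^i)<(\tfrac12+\theta)L(G).$$

*These properties persist under scaling and under small perturbations.* □

*Proof:* Take the network formed by an $n\times n$ rhombus of regular hexagons with unit sides. It has length $3n^2+O(n)$, diameter $O(n)$, and $2n^2+O(n)$ vertices of degree three. Let $G$ consist of its vertices and of points spaced $1/m$ apart along its edges. The network has no bridge, so unit weights on consecutive pairs give $H(G)\le3n^2+O(n)$.

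The edges have three directions. Let $G^i$ contain the points on edges whose direction is not the $i$th. These edges form zigzag paths that end on the boundary. Joining the paths along the boundary gives $L(G^i)\le2n^2+O(n)$.

As $m\to\infty$, a subsequence of the shortest tours converges to a closed Lipschitz curve that covers the network and has length at most $\liminf L(G)$. A circle of radius $t<1/2$ around a vertex of degree three meets the network in three points. For almost every $t$, the curve meets this circle an even number of times, hence at least four times. Integrating over $t$, the curve has length at least $2$ in the open disc of radius $1/2$. These discs are disjoint, so $\liminf L(G)\ge4n^2-O(n)$.

Now take $n$ large and then $m$ large. The last claim follows from the homogeneity and continuity of $L$ and $H$. ■

**Remark 4.5 (Searching a honeycomb)** Start at a point of $G$, choose $i$ uniformly, and tour $G^i$ and then $G^{i+1}$ (indices modulo 3), each in a random direction. Every point is reached in expected time at most $(\frac23\cdot\frac14+\frac13\cdot\frac34+O(\theta))L(G)=(\frac5{12}+O(\theta))L(G)$. On the other hand, $V_{\rm pure}\ge(1-\theta)L(G)$. □

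## 5. A Policy that Beats the Shortest Tour

A large random set contains many tiny honeycombs. The seeker saves time by searching them only partly at first. To compensate the postponed points, she must reach the honeycombs earlier than average, and they are too sparse to justify a separate trip. We therefore arrange for both halves of her search to pass by them.

### 5.1. The Two-Walk Algorithm

Suppose that we have a red and a blue closed walk through $p_0$, of total length $\Lambda$, and a family of disjoint sets $G\subset X$ with the following properties:

- Each $G$ has a base point that lies on both walks.
- Each $G$ has three closed *loops* from its base point, each of length at most $h(G)$, that cover each of its points at least twice.
- Every other point of $X$ lies on at least one of the two walks.

**Algorithm 1** [Two-Walk Algorithm]

1. $\mathsf P_2$ selects a color and an index $i\in\{1,2,3\}$, uniformly and independently.
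2. She makes three passes: the walk of that color, the other walk, and the first walk again.
3. Loop $i$ of every $G$ is spliced into the first pass. According to a fair coin, loop $i+1$ of every $G$ is spliced into either the second or the third pass.
4. Each pass is run in a random direction.

**Lemma 5.1 (Two-Walk Algorithm)** *With $h=\sum_Gh(G)$, we have $2V(X)\le\Lambda+\frac74h$.* □

*Proof:* Add pauses so that each loop takes exactly $h(G)$. Let $\ell_r$ and $\ell_b$ be the lengths of the two walks. A point of the red walk has expected arrival time at most

$$\frac12\cdot\frac{\ell_r+h}2+\frac12\Big(\ell_b+h+\frac{\ell_r+h/2}2\Big)=\frac\Lambda2+\frac{7h}8,$$

and the blue walk is symmetric.

Consider a point of some $G$. If it lies on loop $i$, its expected arrival time is at most $\Lambda/4+h/2$. Otherwise it lies on loop $i+1$, and the bound is $3\Lambda/4+3h/2$ or $5\Lambda/4+3h/2$, depending on the coin. The second case has probability at most $1/3$, so the overall expectation is at most $\Lambda/2+5h/6$. ■

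### 5.2. Good Boxes

Write $\mathcal P=\mathcal P_s$. Its shortest tour is almost surely unique. Define the detour

$$D(c,y,d)=|c-y|+|y-d|-|c-d|.$$

An *anchor* of a point set is a unit lattice square that contains at least eleven points and satisfies $D(c,y,d)\ge c_0$ for all distinct points $c,y,d$ within distance $3$ of it. Fix $c_0>0$ so that each unit lattice square of $[0,s]^2$ is an anchor of $\mathcal P$ with probability bounded away from zero.

**Lemma 5.2 (Anchors)** *The following holds for all $u$ above an absolute constant. If $x$ lies on an edge of a shortest tour, at distance at least $u$ from both ends, then no anchor is within $u^{1/3}$ of $x$.* □

*Proof:* Apply Lemma 4.3 to both orientations of the tour. Some point of the anchor then has both of its tour edges shorter than $3$, so removing it saves at least $c_0$. Inserting it into the edge through $x$ costs at most $2(u^{1/3}+2)^2/u<c_0$, a contradiction. ■

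Let $s=nR$ with integers $n$ and $R$, and divide $[0,s]^2$ into $n^2$ *boxes* of side $R$. Say that a point is *near* a box if it is within distance $3R$ of it. A box $Q$ is *good* if the following conditions hold.

**(a)** Every point of $[0,s]^2$ near $Q$ is within $(R/2)^{1/3}$ of an anchor.

**(b)** At most $B$ points of $\mathcal P$ are near $Q$.

**(c)** Every $a\in\mathcal P\cap Q$ is farther than $3\rho$ from $\partial Q$ and from the rest of $\mathcal P$. Moreover, for every other $b\in\mathcal P$ near $Q$, the point $y=a+\rho(b-a)/|b-a|$ satisfies $D(c,y,d)\ge\kappa$ for all pairs $\{c,d\}\ne\{a,b\}$ of points of $\mathcal P$ near $Q$.

Condition (a) fails with probability $O(R^2e^{-cR^{2/3}})$. For fixed $\rho$, the detours in (c) are almost surely positive. We can therefore fix $R$ large, then $B$ large, then $\rho<1$ small, and then $\kappa$ small, so that every box is bad with probability at most $32^{-200}$, uniformly in $n$. Goodness depends only on the points within $4R$ of the box.

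By (a), a good box is nonempty. By Lemma 5.2 with $u=R/2$,

$$\text{every tour edge that passes within $R$ of a good box is shorter than $R$.}\tag{2}$$

Call $\mathcal P$ *regular* if the following two conditions hold.

- Every point of $[0,s]^2$ is within $s^{1/6}$ of an anchor.
- In every sequence of $t\ge\sqrt n$ distinct boxes, with consecutive boxes sharing a side or a corner, at least half the boxes are good.

The probability of regularity tends to one as $n\to\infty$. For the first condition this follows as for (a). For the second, there are at most $n^28^t$ sequences, each with $2^t$ subsets. Any $t/2$ boxes include $t/200$ whose coordinates agree modulo $10$, and these are independent. The failure probability is thus at most $\sum_{t\ge\sqrt n}n^22^{-t}$.

If $\mathcal P$ is regular, Lemma 5.2 shows that all tour edges are shorter than $2\sqrt s$. A *good path* is a sequence of good boxes in which consecutive boxes share a side. Regularity also implies that

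$$\text{any $m\ge\sqrt n$ consecutive columns contain at least $m/2$ disjoint good paths from bottom to top,}\tag{3}$$

and likewise for rows. Indeed, suppose that a set of good boxes meets all such paths. By planar duality, its union with the bad boxes contains a left-to-right crossing of the strip, with corner contacts allowed. The set therefore has at least $m/2$ elements, and Menger's theorem gives (3).

### 5.3. Inserting a Honeycomb

Let $\epsilon=\min\{\rho,\kappa\}/100$. Call a set $G$ *suitable* if $L(G)\ge200R$ and it has three subsets that cover each point at least twice and have tours of length at most $0.51L(G)$. By Lemma 4.4, we can fix $k$ so that the suitable $k$-tuples in a disc of radius $\epsilon/2$ have Lebesgue measure $k!\,\eta$, with $\eta>0$. A *gadget* is a suitable $\epsilon$-cluster of $k$ points that lies in one box.

The *itinerary* of a closed polygon is the cyclic sequence of boxes containing its vertices, with consecutive repetitions merged. We write it with a canonical starting point and direction. Its terms are *visits*, and the transitions between them are *steps*.

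A small change in a point set may rearrange its shortest tour globally. The next lemma identifies insertions for which this cannot happen.

**Lemma 5.3 (Insertion)** *Every good box $Q$ contains a disc of radius $\epsilon/2$ with the following property. Every suitable $k$-point set $G$ in the disc is a gadget of $\mathcal P\cup G$, and the shortest tours of $\mathcal P\cup G$ and $\mathcal P$ have the same itinerary.* □

*Proof:* Take $a\in\mathcal P\cap Q$ and a tour edge $ab$, which is shorter than $R$ by (2). Center the disc at the point $y$ of (c). Then $G\subset Q$, and its distance to $\mathcal P$ is at least $\rho-\epsilon/2>2\epsilon$. So $G$ is a gadget.

Let $\tau$ be a shortest tour of $\mathcal P\cup G$. It visits $G$ in $q\le5$ runs, the $i$th of which lies between points $c_i,d_i\in\mathcal P$. Every edge of $\tau$ with an end in $G$ is shorter than $R$. Otherwise, by (a), the point of that edge at distance $R/2$ from this end would be within $(R/2)^{1/3}$ of an anchor of $\mathcal P$. That anchor is too far from $G$ to be affected by the insertion, which contradicts Lemma 5.2. Hence all $c_i$ and $d_i$ are near $Q$.

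Shortcutting the runs gives a tour of $\mathcal P$, and the runs have total length at least $L(G)-q\epsilon$. Therefore

$$L(\mathcal P\cup G)\ge L(\mathcal P)+L(G)+\sum_{i=1}^q\big(D(c_i,y,d_i)-2\epsilon\big).$$

Since $y$ lies on the old tour, we also have $L(\mathcal P\cup G)\le L(\mathcal P)+L(G)+\epsilon$. Thus every $D(c_i,y,d_i)$ is at most $11\epsilon<\kappa$. By (c), $\{c_i,d_i\}=\{a,b\}$ for all $i$, and so $q=1$.

The rest of $\tau$ is a shortest path from $b$ to $a$ through all of $\mathcal P$. By uniqueness, it is the old tour without the edge $ab$. Since $G$ and $a$ lie in the same box, the itinerary is unchanged. ■

### 5.4. Splitting the Tour

Let $\mathcal N(Q)$ consist of $Q$ and the boxes that touch it. Given a red and blue coloring of the steps, call $Q$ *mixed* if $\mathcal N(Q)$ contains an end of a red step and an end of a blue step. Let $Z$ be the number of boxes that are good and mixed for the shortest tour of $\mathcal P$.

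**Lemma 5.4 (Splitting)** *For every $K>0$ there is a constant $C_K$ such that the following holds for arbitrarily large $s$. To each itinerary one can assign a number $\Delta\in[0,C_Ks]$ and, using independent coin flips, a coloring of its steps, so that:*

1. *For every polygon of length $\ell$ with this itinerary, there are a red and a blue closed walk of total length at most $\ell+\Delta$. Together they contain all its vertices, and each traverses all steps of its color.*
2. *If $\mathcal P$ is regular, then $\mathbb E[Z\mid\mathcal P]\ge K(\Delta+s)$.* □

In words, the number of places where the two colors meet can be made an arbitrarily large multiple of the cost of splitting.

*Proof:* We first describe how the walks are built. Mark some visits as *cuts*, and cut the polygon at one vertex of each. Partition the cuts into *junctions*. Identifying the cuts in each junction gives a multigraph with even degrees, whose edges are the pieces of the polygon.

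Suppose that the pieces are colored so that each nonempty color class is connected and has even degrees. For each color and each junction that it touches, add a shortest tour of the cut vertices of the junction. Then duplicate parts of that tour to make all degrees even. An Euler circuit of each color gives claim 1, provided that

$$\Delta\ge4\sum_{\text{junctions}}L(\text{cut vertices of the junction}).\tag{4}$$

Measure distances between boxes in the maximum norm, in units of boxes. Let $J$ be an even integer and $M$ an integer, both to be chosen independently of $n$. Set

$$\sigma=\frac n{10(J+1)},\qquad\lambda=3\sqrt n,$$

and take $n$ large with $\sigma$ an integer. If some step is longer than $\lambda$, or some box is farther than $\lambda$ from all visits, color everything red and set $\Delta=0$. This does not occur when $\mathcal P$ is regular.

Otherwise, divide the itinerary into consecutive *arcs*. Each arc ends at the first visit at distance at least $\sigma$ from its initial visit, except that the last arc may be incomplete. Every arc has diameter at most $3\sigma$.

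Draw each step as a segment between box centers. By (2), a step that meets a good box $Q$ joins two touching boxes, so both its ends lie in $\mathcal N(Q)$.

*Case 1: there are at most $M$ arcs.* Fix $i\in\{1,\dots,J\}$. Every box of row $10\sigma i$ is within $\lambda$ of a visit. Among the arcs that come within $\lambda$ of this row, we can therefore find a chain of distinct arcs, with an entry visit and an exit visit on each, such that:

- the first entry is within $\lambda$ of the leftmost column;
- each exit is within $3\lambda$ of the next entry;
- the last exit is within $\lambda$ of the rightmost column.

This chain stays within $4\sigma$ of its row, so different chains use different arcs.

Let all entries and exits be cuts. There are at most $2M$ of them. Identify each exit with the next entry, and identify all first entries and last exits with one another. The resulting equivalence classes are the junctions. One of them, the outer junction, lies within $O(M\lambda)$ of the boundary. Every other junction has diameter $O(M\lambda)$. The sum in (4) is thus at most $4s+o(s)$, and we can take $\Delta=20s$.

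The portions of chain $i$ between entries and exits form a closed trail $\pi_i$ through the outer junction. Color $\pi_i$ red if $i$ is odd and blue if $i$ is even. The remaining pieces have even degrees, so they decompose into cycles. Every junction lies on some $\pi_i$, so we can give each cycle the color of a trail that it meets. Both color classes are then connected and have even degrees.

Now suppose that $\mathcal P$ is regular. Complete each $\pi_i$ to a curve from the left side of the square to the right side by filling its gaps with segments. These segments meet $O(M\lambda)=o(n)$ boxes. By (3), at least $n/4$ disjoint good paths run from bottom to top and avoid those boxes.

The pairs $(\pi_1,\pi_2),(\pi_3,\pi_4),\dots$ lie in $J/2$ disjoint horizontal bands. Each of our good paths has a subpath that crosses any given band, and this subpath meets a red step and a blue step. It must contain a mixed box. Otherwise each $\mathcal N(Q)$ along it would contain exactly one color, and consecutive neighborhoods would agree because they share a nonempty box. Hence $Z\ge Jn/8$. Fixing $J\ge168KR$ gives claim 2.

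*Case 2: there are more than $M$ arcs.* Let the $M+1$ ends of the first $M$ arcs be the cuts, and put them in a single junction. All pieces are then loops, so any coloring is allowed. Color them by independent fair coins. By (F1), we can take $\Delta=4C_0s\sqrt{M+1}$.

Suppose that $\mathcal P$ is regular. Each of these $M$ arcs crosses a strip of $\sigma-1$ columns or rows. By (3), it meets at least $(\sigma-1)/2$ disjoint good paths that run the full length of the strip. Each such path also contains boxes far from the arc, since $3\sigma\le n/10$. It therefore has consecutive boxes $Q,Q'$ such that $\mathcal N(Q)$ contains a visit of the arc and $\mathcal N(Q')$ does not.

The box $Q'$ is nonempty, so it contains an end of a step from another piece. Thus $Q$ is mixed with probability at least $1/2$. By (b), a box arises in this way for at most $2B$ arcs. Consequently,

$$\mathbb E[Z\mid\mathcal P]\ge\frac{M(\sigma-1)}{8B}.$$

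Since $J$ is already fixed, $\sigma$ is a fixed multiple of $s$. The right side is linear in $M$, whereas $\Delta$ grows like $\sqrt M$. A sufficiently large $M$ therefore gives claim 2. ■

### 5.5. Proof of the Upper Bound in Theorem 4.1

The existence of $\gamma$ is proved in the Appendix, independently of this section. Color the itinerary of $\mathcal P$ by Lemma 5.4, with $K$ to be chosen below. Let $Y$ be the number of gadgets that lie in mixed boxes.

The multivariate Mecke formula [Last and Penrose (2017), Theorem 4.4] states that, for measurable $f\ge0$,

$$\mathbb E\sum_{G\subset\mathcal P,\ |G|=k}f(G,\mathcal P)=\frac1{k!}\int\mathbb Ef(G,\mathcal P\cup G)\,dG.$$

Fix the coin flips, and let $f$ indicate that $G$ is a gadget in a mixed box. The set of mixed boxes then depends only on the itinerary. By Lemma 5.3, each good mixed box of $\mathcal P$ contains a set of tuples $G$ of measure $k!\,\eta$ on which $f(G,\mathcal P\cup G)=1$. Hence

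$$\mathbb EY\ge\eta\,\mathbb EZ.\tag{5}$$

Collapse each of these $Y$ gadgets to one of its points, which becomes its base point. This preserves the itinerary, so Lemma 5.4 splits the collapsed polygon into two walks. Both walks pass within $3R$ of every base point. We make both pass through it, at a total cost of at most $12R$ per gadget.

We can take $h(G)=0.52L(G)$, which leaves room to attach the loops to the base point. By Lemma 4.3, and since $L(G)\ge200R$,

$$\Lambda+\tfrac74h\le L(\mathcal P)+\Delta-\sum_G\big(0.09L(G)-15\epsilon-12R\big)\le L(\mathcal P)+\Delta-Y.\tag{6}$$

Now divide $[0,ts]^2$ into $t^2$ squares of side $s$, and carry out this construction in each. Join all red walks into one closed walk through $p_0$, and do the same for the blue walks. This costs at most $C_2st^2$, where $C_2$ is absolute. Apply Lemma 5.1, take expectations, divide by $t^2$, and let $t\to\infty$. By (F3), (5) and (6),

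$$2\gamma s^2\le\beta_{\rm TSP}s^2+(C_1+C_2)s+\mathbb E\Delta-\eta\,\mathbb EZ.$$

Choose $K=(C_1+C_2+1)/\eta$. Since $\Delta\le C_Ks$ and $\mathcal P$ is regular with probability $1-o(1)$, Lemma 5.4 gives

$$\mathbb E\Delta-\eta\,\mathbb EZ\le-(C_1+C_2+1)s+o(s).$$

Thus $2\gamma s^2\le\beta_{\rm TSP}s^2-s+o(s)$. One sufficiently large $s$ proves that $2\gamma<\beta_{\rm TSP}$. ■

## 6. Example: The Sampled Security Value

In the experiment of Bopardikar et al. (2013), the hider keeps all $N$ locations and samples $n_1$ routes uniformly. We now compare the resulting sampled security value with $\gamma\sqrt N$. Let $N$ be even.

Along a sampled route the points are independent and uniform. Integrating over successive steps, as in Blanchard et al. (2022), the first $N/2$ steps have total length at most $\ell$ with probability at most

$$\frac{(2\pi\ell^2)^{N/2}}{N!}\le\Big(\frac{\sqrt{2\pi}\,e\,\ell}N\Big)^N.$$

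Take $\ell=Nn_1^{-1/N}/8$. With probability at least $1-0.86^N$, every sampled route reaches half of the points after time $\ell$. Uniform hiding then shows that the sampled security value is at least $Nn_1^{-1/N}/16$.

The sampled value therefore has order $N$ even with exponentially many samples. Reaching the true order $\sqrt N$ requires $n_1\ge(cN)^{N/2}$ for some $c>0$. This is consistent with the SSP guarantees, and it shows how much they depend on the opponent also being a sampler.

## 7. Conclusions and Future Directions

The value of hide-and-seek lies between half the Held–Karp bound and half the shortest tour. On random planar points it has its own limit constant, which differs from both.

We have not computed $\gamma$ or obtained useful numerical bounds on the two gaps. The splitting argument uses planar crossings, so higher dimensions require further work. The best constant in Theorem 3.2 also remains open, within the interval $[12/5,\,1+\sqrt2]$.

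## Appendix

It remains to prove the limit law and the strict lower bound in Theorem 4.1.

*Proof of the limit law:* Moving $p_0$ changes the value by at most the distance moved, so we place $p_0$ at the origin. The function $v(s)=\mathbb EV(\mathcal P_s)$ is nondecreasing, and it is $O(s^2)$ by (F1).

Divide $[0,ts]^2$ into $t^2$ squares of side $s$. Let $V_i$ be the value in the $i$th square, starting from its corner, and draw a route for that square from an optimal policy. The seeker proceeds in rounds. In each round she goes through the squares in a snake order and advances the $i$th route by $V_i/m$, resuming where she left off.

A round takes time at most $\sum_iV_i/m+5st^2$. A point with arrival time $T$ on route $i$ is found by round $\lceil mT/V_i\rceil$, and this number has expectation at most $m+1$. Hence

$$\frac{v(ts)}{(ts)^2}\le\Big(1+\frac1m\Big)\frac{v(s)}{s^2}+\frac{5(m+1)}s.$$

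Take $m=\lceil\sqrt s\rceil$. Let $t\to\infty$, using monotonicity, and then let $s\to\infty$ along a sequence attaining the lower limit. This shows that $v(s)/s^2$ converges to some $\gamma$.

In the unit square, the seeker can tour any added points first. By (F1),

$$V(X)\le V(X\cup S)\le V(X)+C\sqrt{|S|}.\tag{7}$$

Coupling $N$ with a Poisson variable of mean $N$ gives $\mathbb EV(X_N)=v(\sqrt N)/\sqrt N+O(N^{1/4})$.

Let $\mu_N$ be a median of $V(X_N)$, and apply McDiarmid's inequality to Hamming distance. Except with probability $O(e^{-cN^{1/3}})$, changing at most $N^{2/3}$ points moves the sample into $\{V\le\mu_N\}$, and the same is true for $\{V\ge\mu_N\}$. In that case (7) gives $|V(X_N)-\mu_N|\le CN^{1/3}$. Since $V(X_N)=O(\sqrt N)$ always holds, $\mu_N/\sqrt N\to\gamma$. The Borel–Cantelli lemma gives almost sure convergence. ■

**Lemma A.1 (Weights)** *Let $w\ge0$ be weights on $X$ with $w(S)\le L(S)+e$ for all $S\subseteq X$. Then $V(X)\ge w(X)/2-e-\operatorname{diam}X$.* □

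*Proof:* Let $S_i$ consist of the first $i$ points of a route, and let $w_i$ be the weight of the $i$th point. That point is reached no earlier than $L(S_i)-\operatorname{diam}X\ge w(S_i)-e-\operatorname{diam}X$. Since $\sum_iw_iw(S_i)\ge w(X)^2/2$, the hiding policy $w/w(X)$ gives the bound. ■

*Proof of the lower bound:* We first construct a finite set $F$, weights $w_F\ge0$, and a number $\delta>\operatorname{diam}F$ such that

$$w_F(S)<L(S)+\delta\quad\forall S\subseteq F,\qquad w_F(F)>H(F)+33\delta.\tag{8}$$

Take $G$ from Lemma 4.4 with $\theta=0.01$. Scale it so that $g:=L(G)=1/(2|G|)$, and let $d=\operatorname{diam}G<0.01g$. Let $F$ consist of the translates of $G$ by the points of an $m\times m$ unit grid, where $m$ is even. Give every point the weight $(1-2d+g)/|G|$. A proper subset of one translate then weighs at most $1-2d$.

Suppose that $S$ meets at least two translates, and that its shortest tour visits a given translate in $q\ge1$ runs. The edges leaving that translate have total length at least $q(1-d)$. If the whole translate belongs to $S$, its internal edges add at least $g-qd$. Summing over the translates gives $w_F(S)\le L(S)$. If $S$ meets only one translate, then $w_F(S)\le2$.

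A tour of the grid, added to optimal fractional solutions for the translates, gives $H(F)\le m^2(1+0.76g)$. Hence $w_F(F)-H(F)\ge m^2g/5$. So (8) holds with $\delta=2m$ when $m$ is large, and it persists under small perturbations of $F$.

Now let $X=\mathcal P_s$, and let $F_1,\dots,F_I$ be the $\delta$-clusters of $X$ that are translates of such perturbations. Each cell of a grid of side $6\delta$ contains one with a fixed positive probability. Thus $\mathbb EI\ge cs^2$ for some $c>0$ and all large $s$.

Form $X'$ by keeping only one point of each $F_i$. Every nontrivial cut of $X$ splits either $X'$ or some $F_i$, so

$$H(X)\le H(X')+\sum_iH(F_i).$$

Take a dual solution as in (1) for $X'$, rooted at any point $o\in X'$, and assign each amount $2y_U$ to one point of $U$. The resulting weights $w'$ have total $H(X')$. A tour of $S\cup\{o\}$ crosses the cut of every $U$ that meets $S$ at least twice. Hence $w'(S)\le L(S)+3s$ for all $S\subseteq X'$.

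Set $w=w'+\sum_iw_{F_i}$. By (8), $w(X)\ge H(X)+33\delta I$. For $S\subseteq X$, let $S'$ be obtained by collapsing each nonempty $S\cap F_i$ to the retained point of $F_i$. By (8) and Lemma 4.3,

$$w(S)\le L(S')+3s+\sum_i\big(L(S\cap F_i)+\delta\big)\le L(S)+3s+16\delta I.$$

Lemma A.1 now gives $2V(X)\ge H(X)+\delta I-O(s)$. Taking expectations and using (F2) with Fatou's lemma, we obtain $2\gamma\ge\beta_{\rm HK}+c\delta>\beta_{\rm HK}$. ■
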